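# On the Optimality of the Log Barrier for Softmax Gradient Play in Identical-Interest Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax gradient play with a log-barrier regularizer finds an $\epsilon$-Nash equilibrium of a Markov potential game in a number of iterations that is quadratic in $1/\epsilon$ and in the number $K$ of actions (Zhang, Mei, Dai, Schuurmans and Li, 2022). We ask whether this bound is sharp and whether another regularizer does better. We work with exact gradients, uniform initialization, a constant step size $\eta\le1$, $K\ge4$ and small $\epsilon$.

Take any concave separable regularizer that has bounded steps and is weak and analytic near the uniform policy of a two-action agent. We construct an identical-interest game with $\mathrm{polylog}(K/\epsilon)$ agents in which it needs $\Omega(K^2/(\eta\epsilon^2))$ iterations to visit an $\epsilon$-Nash equilibrium, and $\Omega(K^2/(\eta\epsilon^3))$ iterations to reduce the average Nash gap to $\epsilon$. The log barrier attains both bounds. Any regularizer in this class that attains the first bound has the slope of the log barrier, up to constant factors, at probabilities between order $\epsilon/K$ and order $1/K$. For Markov games with at least logarithmically many agents and potential range at most one, the known log-barrier bound is tight, at its prescribed step size, in all remaining parameters at once.

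## 1 Introduction

In cooperative multi-agent reinforcement learning, a common approach is to let every agent follow the gradient of its own return under a softmax policy. Markov potential games (MPGs), which include identical-interest games, are the standard model for analyzing this scheme. The main obstacle is that an action with small probability has a small gradient, however good the action is. A regularizer keeps probabilities away from zero, but it also biases the policy.

Zhang et al. [1] balance these two effects with the log barrier, extending the single-agent analysis of Agarwal et al. [2]. With at most $K$ actions per agent, their gradient play visits an $\epsilon$-Nash equilibrium (NE) after order $K^2/\epsilon^2$ iterations. Chen et al. [3] obtain the same dependence on $K$ and $\epsilon$. For natural gradient play, [1] proves a bound of order $K/\epsilon^2$, and it holds for the average NE-gap rather than only for the best iterate. The authors of [1] describe their choice of the log barrier as a technical one. They ask whether the analysis can be sharpened and whether other regularizers give equal or better rates.

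Later improvements change the update rule. Cen et al. [4] treat natural gradient play with entropy, Sun et al. [5] treat natural gradient play under a gap condition, and Labbi et al. [6] replace the softmax parameterization in the single-agent case.

The closest lower bounds concern other algorithms. Unregularized softmax policy gradient escapes slowly from poor policies [7] and can take exponential time [8]. Follow-the-regularized-leader, which includes unregularized natural gradient play, can take exponential time in potential games [9]. None of these covers log-barrier gradient play, which runs in polynomial time. The classical $\epsilon^{-2}$ lower bound for gradient descent [10] does not apply either. It concerns the gradient norm of a general smooth function, whereas here the objective is the expected value of a bounded reward and the criterion is the NE-gap.

| Regularizer | Criterion | Upper bound on $\eta T$ | Lower bound on $\eta T$ |
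|---|---|---|---|
| log barrier | best iterate | $O(K^2/\epsilon^2)$ [1] | $\boldsymbol{\Omega(K^2/\epsilon^2)}$ |
| log barrier | average | $O(K^2/\epsilon^3)$, by the argument of [1] | $\boldsymbol{\Omega(K^2/\epsilon^3)}$ |
| any covered by Theorem 3 | best iterate | | $\boldsymbol{\Omega(K^2/\epsilon^2)}$ |
| any covered by Theorem 3 | average | | $\boldsymbol{\Omega(K^2/\epsilon^3)}$ |
| power $p^\alpha/\alpha$, $0\ne\alpha<1$ | best iterate | | $\boldsymbol{\Omega_\alpha\big(K^2/\epsilon^{2+2\lvert\alpha\rvert/(1-\alpha)}\big)}$ |
| entropy | best iterate | | $\boldsymbol{K^{\Omega(1/\epsilon)}}$ |

*Table 1. Worst-case number $T$ of iterations of softmax gradient play with step size $\eta$ in one-shot identical-interest games. New bounds are in bold. They require Assumption 1 and small $\epsilon$. The hard games have $\mathrm{polylog}(K/\epsilon)$ agents, or $\mathrm{poly}(\epsilon^{-1}\log K)$ agents in the last row.*

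**Our contribution.** We prove the lower bounds in Table 1. They have three consequences.

- Within the class of Theorem 3, no regularizer improves on the log barrier by more than a constant factor. This remains true if the regularizer is tuned to $\epsilon$ and to each agent's number of actions.
- The log barrier is essentially the only optimal choice in this class (Theorem 5). Among power regularizers, the exponent of $1/\epsilon$ exceeds $2$ on both sides of the logarithmic case $\alpha=0$.
- With at least logarithmically many agents, the bound of [1, Theorem 6] is tight at its step size, including its dependence on the number of agents, the exploration constant and the discount factor (Theorem 7). The same games show that the advantage of natural gradient play found in [1] is real.

## 2 Problem settings

We first consider one-shot identical-interest games. Markov games appear in Section 5. Agent $i\in\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and a policy $\pi_{\theta_i}(a)\propto\exp(\theta_{i,a})$. Agents draw their actions independently and all receive the same reward $r(a_1,\dots,a_n)$. Define

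$$\Phi(\theta)=\mathbb E_\theta[r],\qquad \texttt{NE-gap}(\theta)=\max_i\ \sup_{\theta_i'}\big[\Phi(\theta_i',\theta_{-i})-\Phi(\theta)\big].$$

A policy is an $\epsilon$-NE if its NE-gap is at most $\epsilon$. The *range* of a game is $\max r-\min r$. A game is *normalized* if its range is at most $1$, so that after adding a constant its rewards lie in $[0,1]$.

An agent with $k$ actions regularizes with a function $\psi_k$. Regularized gradient play is

$$\theta_i^{(t+1)}=\theta_i^{(t)}+\eta\,\nabla_{\theta_i}\Big(\Phi(\theta)+\sum_{a\in\mathcal A_i}\psi_{|\mathcal A_i|}\big(\pi_{\theta_i}(a)\big)\Big)\Big|_{\theta=\theta^{(t)}},\qquad\theta^{(0)}=0.\tag{1}$$

In our hard games every agent has $2$ or $K$ actions, so only $\psi_2$ and $\psi_K$ matter.

**Assumption 1.** We have $K\ge4$ and $0<\eta\le1$. The functions $\psi_2,\psi_K$ are continuously differentiable on $(0,1)$ and satisfy the following.

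(a) $\psi_K$ is concave, and $\eta\,p\,\big(\psi_K'(p)-\psi_K'(p')\big)\le\frac14$ for all $0<p\le p'<1$.

(b) For some $\kappa\ge0$ and all $|\mu|\le\frac14$,

$$\varrho(\mu):=\psi_2\Big(\frac{1+\mu}2\Big)+\psi_2\Big(\frac{1-\mu}2\Big)=b_0+\sum_{l\ge2,\ l\text{ even}}b_l\mu^l,\qquad|b_l|\le\kappa2^l.$$

Part (a) bounds the size of one regularizer step. In part (b), $\kappa$ measures the strength of the regularizer near the uniform policy of a two-action agent. If $\eta\tau\le\frac14$, both parts hold with $\kappa=\tau$ for

- the log barrier $\tau\log p$,
- the entropy $-\tau p\log p$,
- the Tsallis regularizers $\tau p^\alpha/\alpha$ with $0<\alpha<1$.

The step size prescribed in [1, Theorem 6] satisfies this condition.

Throughout, $c$ and $C$ are small and large positive absolute constants that may change from line to line. Constants with numerical subscripts are fixed, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

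## 3 Relationship between the regularizer and the NE-gap

Both effects of the regularizer are governed by its *slope*

$$\sigma(p):=\psi_K'(p)-\psi_K'(1/2),$$

which is nonincreasing in $p$. Informally, $\sigma(p)$ is the reward deficit that the regularizer offsets for an action of probability $p$. For the log barrier $\lambda\log p$ we have $p\,\sigma(p)=\lambda(1-2p)$.

A large slope creates bias.

**Lemma 1** (Bias; proof given in Appendix A). *Under Assumption 1, for every $0<p\le\frac1{2K}$ there is a normalized game with a single $K$-action agent in which*

$$\texttt{NE-gap}(\theta^{(t)})\ge\tfrac13Kp\,\min\{\sigma(p),1\}\qquad\text{for all }t.$$

A small slope creates delay. This is the main construction of the paper.

**Lemma 2** (Delay; proof given in Appendix B). *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose Assumption 1 holds with $\kappa\le1$, and let $g,\nu,E$ satisfy*

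$$0<g\le c_0,\qquad0<\nu\le c_0g,\qquad\sigma(\nu/g)\le g,\qquad\frac1{\log(1/\nu)}\le E\le c_0 .$$

*Then there is a game with at most $C_0\log^5(1/\nu)$ agents and range at most $C_0\big(g+E+\kappa\log(1/\nu)\big)$ in which*

$$\texttt{NE-gap}(\theta^{(t)})\ge g\qquad\text{whenever}\qquad\frac{C_0}\nu\le\eta t\le\frac{c_0E}{\nu^2}.$$

*If $\psi_2=\psi_K=\lambda\log$ with $\lambda\le c_0\nu$, then $C_0\log(1/\nu)$ agents and range $C_0(g+E)$ suffice.*

**Remark 1 (Proof sketch and novelty).** Under the hypothesis of Lemma 2, an action with reward deficit of order $g$ sinks to probability about $\nu/g$. If it then becomes the best action, it needs time about $1/\nu$ to recover. This is the slow-escape effect of [7]. The new point is that a bounded common reward can repeat the effect about $1/\nu$ times without a break.

We use a group of agents as a *clock* that rotates at speed of order $\nu$. The clock changes which rare action is profitable before any such action can recover. It uses only order $\nu^2$ of the potential per unit time, so it runs for time of order $1/\nu^2$.

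The clock is a complex-variable variant of Nesterov's Chebyshev–Rosenbrock function (see [11]), with an added driving term that keeps its speed within constant factors. Encoding polynomial objectives in potential games is an idea used, for example, in [12].

## 4 Gradient play with general regularization

### 4.1 A lower bound for every regularizer in the class

At $p$ of order $\epsilon/K$, one of the two lemmas always applies.

**Theorem 3** (Proof given in Appendix C.2). *Suppose Assumption 1 holds, $0<\epsilon\le c$ and $\kappa\log(K/\epsilon)\le c$. Then there is a normalized identical-interest game with at most $C\log^5(K/\epsilon)$ agents, each with $2$ or $K$ actions, in which (1) satisfies*

$$\texttt{NE-gap}(\theta^{(t)})>\epsilon\qquad\text{for all }0\le t\le\frac{cK^2}{\eta\epsilon^2},$$

$$\frac1T\sum_{t=0}^{T-1}\texttt{NE-gap}(\theta^{(t)})>\epsilon\qquad\text{for all }1\le T\le\frac{cK^2}{\eta\epsilon^3}.$$

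For small $\epsilon$, the condition on $\kappa$ holds for the log barrier with weight $\epsilon/K$. If two-action agents use a weight of order $\epsilon$ instead, it holds as long as $K\le e^{c/\epsilon}$.

The matching upper bound is the argument of [1, 2]. As in [4], identical interests allow a step size that does not depend on $n$.

**Proposition 4** (Proof given in Appendix C.3). *Let $0<\epsilon,\eta\le1$, and let all agents use $\lambda\log p$ with $\lambda=\epsilon/(2K)$. In every normalized identical-interest game with at most $K$ actions per agent, at most $8K^2/(\eta\epsilon^2)$ iterates have NE-gap above $\epsilon/2$. Hence the average NE-gap is at most $\epsilon$ for all $T\ge16K^2/(\eta\epsilon^3)$.*

### 4.2 Regularizers that attain the bound

**Theorem 5** (Proof given in Appendix C.4). *Assume the hypotheses of Theorem 3 and let $A\ge1$. Suppose that (1) visits an $\epsilon$-NE by iteration $AK^2/(\eta\epsilon^2)$ in every normalized identical-interest game with at most $C\log^5(K/\epsilon)$ agents, each with $2$ or $K$ actions. Then*

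$$\frac{c}{\sqrt A}\cdot\frac{\epsilon}{Kp}\ \le\ \sigma(p)\ \le\ 3\cdot\frac{\epsilon}{Kp}\qquad\text{for all }\ \frac{C\epsilon}K\le p\le\frac{c}{\sqrt A\,K}.$$

Optimality therefore forces both the shape $1/p$ of the slope and the weight $\epsilon/K$ chosen in [1]. For the standard alternatives, the loss can be quantified.

**Corollary 6** (Proof given in Appendix C.5). *Let Assumption 1 hold, and let $\tau\ge0$ be any weight.*

*(a) Let $\psi_2(p)=\psi_K(p)=\tau p^\alpha/\alpha$ with $0\ne\alpha<1$. For $\alpha<0$, the formula for $\psi_K$ is imposed only on $[\epsilon/K,1)$, with any continuation below $\epsilon/K$ that satisfies Assumption 1. If $\epsilon\le c_\alpha$, some normalized game with at most $C_\alpha\log^5(K/\epsilon)$ agents has no $\epsilon$-NE among the iterates*

$$t\le\frac{c_\alpha K^2}{\eta\,\epsilon^{\,2+2|\alpha|/(1-\alpha)}}.$$

*(b) Let $\psi_2(p)=\psi_K(p)=-\tau p\log p$. If $\epsilon\le c$, some normalized game with at most $C(\epsilon^{-1}\log K)^5$ agents has no $\epsilon$-NE among the iterates $t\le K^{c/\epsilon}/\eta$.*

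**Discussion on the two sides of the log barrier.** A flatter regularizer lets very bad actions become too rare. A steeper one must be given a small weight to control its bias, and then it lets slightly bad actions become too rare. Only the log barrier keeps the product of deficit and probability of the same order at every scale.

Part (b) is specific to the ordinary gradient. With the natural gradient, entropy gives a polynomial rate [4].

## 5 Gradient play with log-barrier regularization in Markov games

We now use the model of [1] with a common reward $r(s,a)\in[0,1]$, discount factor $\gamma$ and initial distribution $\rho$. Such a game is an MPG with $\phi_{\max}-\phi_{\min}\le1$. Policies are tabular softmax, $\Phi$ is the expected discounted return, and the NE-gap is defined from $\Phi$ as before. Let $d_\theta$ be the discounted state visitation distribution, and let $M=\sup_\theta\max_s1/d_\theta(s)$. Log-barrier gradient play is

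$$\theta^{(t+1)}=\theta^{(t)}+\eta\nabla\Big(\Phi+\lambda\sum_{i,s,a}\log\pi_{\theta_i}(a|s)\Big)(\theta^{(t)}),\qquad\theta^{(0)}=0.\tag{2}$$

By [1, Theorem 6], the choices $\lambda=\frac\epsilon{KM}$ and $\eta=\frac{(1-\gamma)^3}{6n+2\lambda K(1-\gamma)^3}$ give an $\epsilon$-NE within

$$O\Big(\frac{nK^2M^2}{(1-\gamma)^4\epsilon^2}\Big)\tag{3}$$

iterations.

**Theorem 7** (Proof given in Appendix D). *Let $K\ge4$, let $M\ge2$ be an even integer, and let $\gamma\in[0,1)$. Suppose*

$$0<(1-\gamma)\epsilon\le c,\qquad n\ge C\log\frac{KM}{(1-\gamma)\epsilon},\qquad\lambda\ge0,\qquad0<\eta\le1-\gamma,\qquad\eta\lambda\le\tfrac14 .$$

*Then there is an identical-interest Markov game with $n$ agents, $\max_i|\mathcal A_i|=K$, discount factor $\gamma$, exploration constant $M$ and rewards in $[0,1]$ in which (2) satisfies*

$$\texttt{NE-gap}(\theta^{(t)})>\epsilon\qquad\text{for all }0\le t\le\frac{cK^2M^2}{(1-\gamma)\eta\epsilon^2},$$

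$$\frac1T\sum_{t=0}^{T-1}\texttt{NE-gap}(\theta^{(t)})>\epsilon\qquad\text{for all }1\le T\le\frac{cK^2M^2}{(1-\gamma)^2\eta\epsilon^3}.$$

At the step size of [1], the first bound equals (3) up to an absolute constant, and no other value of $\lambda$ helps. The factor $n$ and three powers of $1/(1-\gamma)$ enter through that step size. We do not claim that so small a step is necessary.

**Comparison with natural gradient play.** By [1, Theorem 7], log-barrier natural gradient play has average NE-gap at most $\epsilon$ after $O\big(\frac{nKM^2}{(1-\gamma)^4\epsilon^2}\big)$ iterations. In the games of Theorem 7, gradient play with the step size of [1] needs $\Omega\big(\frac{nK^2M^2}{(1-\gamma)^5\epsilon^3}\big)$ iterations for the same guarantee. The two algorithms are thus separated by a factor of order at least $K$ for the best iterate, and at least $K/((1-\gamma)\epsilon)$ for the average.

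## 6 The hard example

We describe the polynomials behind Lemma 2. Appendix B turns them into a reward and analyzes the dynamics.

The clock has complex variables $z_0,\dots,z_d$, which we call *gears*, with $d$ of order $\log(1/\nu)$. Its objective is

$$\begin{aligned}P={}&\frac{3-|z_0|^2}2\operatorname{Im}z_0+\operatorname{Re}z_0\sum_{j=1}^d2^{-j}\operatorname{Im}\big(z_j\bar z_{j-1}^{\,2}\big)\\&-7\sum_{j=0}^d\frac{(|z_j|^2-1)^2}{(j+1)^2}-7\sum_{j=1}^d\frac{|z_j-z_{j-1}^2|^2}{(j+1)^2}.\end{aligned}\tag{4}$$

The penalties keep the gears near the curve $z_j=\exp(\mathrm i\,2^{j-d}s)$, on which each gear turns twice as fast as the previous one. Along this curve $P=\sin(2^{-d}s)$. The last gear therefore makes order $2^d$ turns while $P$ increases by less than $1$.

The clock drives a constant number $B$ of *followers*, each with $K$ actions. Let $w_1,\dots,w_B$ be the $B$-th roots of unity, and let $F$ be a large constant. Action $1$ of follower $b$ adds

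$$q_b=g\,(-2+\ell^2G_b),\qquad G_b=16-F\big(1-\operatorname{Re}(z_d\bar w_b)\big)\tag{5}$$

to the expected reward, and its other actions add $0$. Here $\ell$ is a *gate* that moves slowly from $0$ to about $1$.

While the gate is closed, every follower learns to avoid action $1$. Once it is open, action $1$ is profitable for follower $b$ whenever $z_d$ is near $w_b$. Over a full turn the action is unprofitable, so it stays rare. At every moment some follower is therefore missing a gain of at least $g$.

## 7 Discussions and conclusions

Within a broad class of concave separable regularizers, the log barrier gives the best worst-case rate for softmax gradient play, and attaining that rate determines the regularizer's slope on the relevant range. A worst-case improvement must leave this setting, for example by preconditioning or by changing the parameterization.

The results have several limits.

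- The regularizer and the step size are fixed during the run, and the regularizer is separable.
- The number of agents grows with $K/\epsilon$, so the two-agent case is not settled here.
- The hard games depend on $\epsilon$ and on the regularizer, and they use exact symmetry between agents. We make no claim for noisy gradients or random initialization.
- We prove no lower bound for natural gradient play.

## Appendix A. Dynamics of one $K$-action agent

Consider a $K$-action agent whose actions $2,\dots,K$ always have the same expected reward. Suppose that at step $t$ the expected reward of action $1$ exceeds theirs by $q_t\le1$, where $q_t$ may be negative. Let $x_t$ be the probability of action $1$. The other actions keep equal probabilities. Put

$$\eta'=\frac{\eta K}{K-1}\in\Big[\eta,\frac43\eta\Big],\qquad D(x)=\psi_K'(x)-\psi_K'\Big(\frac{1-x}{K-1}\Big).$$

By concavity, $D(x)\le\sigma(x)$ for all $x$, and $D(x)\le0$ for $x\ge1/K$.

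The gradient in the first logit is $x(1-x)(q+D(x))$. The gradient in each other logit is $-1/(K-1)$ times this. Hence

$$\log\frac{x_{t+1}}{1-x_{t+1}}=\log\frac{x_t}{1-x_t}+\eta'x_t(1-x_t)\big(q_t+D(x_t)\big).\tag{6}$$

**Lemma 8.** *(i) $x_{t+1}\le2x_t$ and $1-x_{t+1}\ge(1-x_t)/2$.*

*(ii) Suppose $D\le g$ on $[p,1)$. For all $t_0\le t$ there is $t'\in[t_0,t]$, with either $t'=t_0$ or $x_{t'}\le2p$, such that*

$$\frac1{x_t}\ge\frac1{x_{t'}}-\eta'\sum_{u=t'}^{t-1}(1-x_u)^2(q_u+g).$$

*Proof.* By Assumption 1(a), the increment in (6) is at most $\frac43(\frac14+\frac14)<\log2$. This gives (i).

Exponentiating (6) and using $e^{-y}\ge1-y$ gives

$$\frac1{x_{u+1}}\ge\frac1{x_u}-\eta'(1-x_u)^2\big(q_u+D(x_u)\big).$$

Let $t'$ be the least index in $[t_0,t]$ such that $x_u\ge p$ for all $t'\le u<t$, and sum over these $u$. If $t'>t_0$, then $x_{t'-1}<p$, so $x_{t'}\le2p$ by (i). ∎

*Proof of Lemma 1.* Give action $1$ the reward $q=\min\{\sigma(p),1\}$ and the other actions reward $0$. The NE-gap is $q(1-x_t)$.

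If $1-x_t\le(K-1)p$, then $x_t\ge\frac12$, and so $D(x_t)\le\psi_K'(\frac12)-\psi_K'(p)\le-q$. In that case $1-x_t$ does not decrease. Otherwise it decreases by a factor of at most $2$. Since $1-x_0\ge(K-1)p$, we get $1-x_t\ge(K-1)p/2\ge Kp/3$ for all $t$. ∎

The next lemma covers the initial iterations, before the window of Lemma 2 opens.

**Lemma 9.** *For $0<\epsilon\le\frac13$ there is a game with one $K$-action agent and range $3\epsilon$ in which $\texttt{NE-gap}(\theta^{(t)})>\epsilon$ whenever $\eta t\le K/(36\epsilon)$.*

*Proof.* Take $q_t=3\epsilon$. Lemma 8(ii) with $p=1/K$, $g=0$ and $t_0=0$ gives

$$\frac1{x_t}\ge\frac K2-4\epsilon\eta t\ge\frac{7K}{18}>\frac32 .$$

Thus the NE-gap $3\epsilon(1-x_t)$ exceeds $\epsilon$. ∎

## Appendix B. Proof of Lemma 2

We choose absolute constants in this order: $\delta\le\frac18$ and $c_*$ (Lemma 12), then $F,B,\Lambda,R$ (Appendix B.4), and finally $c_0$ and $C_0$. Since $c_0$ is chosen last, we may assume that $g$, $E$, $\nu$ and $p:=\nu/g$ are small in terms of all earlier constants.

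Choose the integer $d$ so that

$$\omega:=E2^{-d}\in[\Lambda\nu,2\Lambda\nu).$$

For small $\nu$ we have $\log(1/\nu)\le d\le2\log(1/\nu)$. In particular $E\ge1/d$.

### B.1 The game

Besides the $B$ followers, there are $N=2d+3$ *teams* of agents with actions $\pm1$: two teams for each gear and one for the gate. Each team consists of $R\ge4$ *committees* of $m$ agents, where $m$ is odd.

The reward will be invariant under permuting the agents of a committee and under permuting the committees of a team. Under (1), all agents in team $k$ therefore keep the same logits, and these sum to zero. Write them as $\pm\xi_k/\sqrt m$. The mean action in team $k$ is then $\mu_k=\tanh(\xi_k/\sqrt m)$.

Let $h(\xi_k)$ be the expected majority vote of one committee. Its derivative in one member's mean is the probability that the other $m-1$ members tie. Hence $h$ is odd and

$$h'(\xi)=a_m\cosh(\xi/\sqrt m)^{-(m+1)},\qquad a_m=\sqrt m\,2^{1-m}\binom{m-1}{(m-1)/2}\in[0.79,1].$$

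The bounds on $a_m$ hold because $a_1=1$, the sequence decreases, and Stirling's formula gives its limit. Using $\cosh y\le e^{y^2/2}$, we get

$$0.79e^{-\xi^2}\le h'(\xi)\le1,\qquad h(1)>\tfrac12 .$$

Also $|(\log h')'|\le2|\xi|$ and $|(\log h')''|\le2$. So $h''$ and $h'''$ are bounded on $[-2,2]$, uniformly in $m$.

Put $y_k=h(\xi_k)$ and define

$$z_j=1+4(y_{j,1}+\mathrm i\,y_{j,2})\quad(0\le j\le d),\qquad\ell=4y_{\rm gate}.$$

Then $P$, $(\ell-1)^2$ and $q_b/g$ are polynomials in $y$ of degree at most $4$. In each of them, the absolute values of the coefficients have a sum that is bounded independently of $d$.

For such a polynomial $f$, define a function $\hat f$ of the actions as follows. In each monomial, replace $y_k^l$ by the average, over all sets of $l$ committees of team $k$, of the product of their majority votes. Then $\mathbb E\hat f=f(y)$, and $|\hat f|$ is at most the sum of the absolute coefficients of $f$.

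The reward is

$$r=R\Big(E\hat P-\frac\nu2\widehat{(\ell-1)^2}+Y\Big)+\sum_{b=1}^B\mathbf 1\{\text{follower }b\text{ plays action }1\}\,\hat q_b,\tag{7}$$

where $Y$ is supplied by Lemma 10. Follower $b$ obeys (6) with $q_t=q_b^{(t)}$, the value of (5) at step $t$. Let $x_b$ be its probability of action $1$.

Next we derive the team dynamics. Let $\Psi$ be $\Phi$ plus all regularizers, restricted to symmetric profiles. For an agent with logits $\pm\vartheta$, update (1) changes $\vartheta$ by $\eta/2$ times the partial derivative in $\vartheta$. A team has $Rm$ agents and $\xi_k=\sqrt m\,\vartheta$, so $\xi_k$ changes by $\frac\eta{2R}\partial\Psi/\partial\xi_k$. Therefore

$$\xi_k^{(t+1)}=\xi_k^{(t)}+\frac\eta2\Big(\partial_k\Big[EP-\frac\nu2(\ell-1)^2\Big]+e_k^{(t)}\Big),\tag{8}$$

where $\partial_k=\partial/\partial\xi_k$ and

$$e_k=\partial_k\Big[\mathbb EY+m\sum_{k'}\varrho(\mu_{k'})\Big]+\frac1R\sum_{b=1}^Bx_b\,\partial_kq_b.\tag{9}$$

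We will show that $|e_k^{(t)}|\le\delta\nu$ throughout the required time interval.

### B.2 Cancelling the regularizer of the teams

**Lemma 10.** *There are an odd $m\le C\log^4(1/\nu)$ and a function $Y$ of the teams' actions, symmetric within each team and with $|Y|\le C\kappa\log(1/\nu)$, such that the first term of (9) has absolute value at most $\delta\nu/2$ on $[-2,2]^N$. For the log barrier with $\lambda\le c_0\nu$, one can take $m=1$ and $Y=0$.*

*Proof.* For the log barrier with $m=1$ and $Y=0$, the term equals $-2\lambda\tanh\xi_k$. It suffices that $c_0\le\delta/4$.

In general, let $L$ be the least even integer with $L\ge12\log(1/\nu)$, so that $N\le L$. Let $m=L^4+1$. Let $U_{k,l}$ be the average, over all sets of $l$ agents of team $k$, of the product of their actions. Then $\mathbb EU_{k,l}=\mu_k^l$. Define

$$Y_0=-m\sum_k\ \sum_{2\le l\le L,\ l\text{ even}}b_lU_{k,l}.$$

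Since $|\mu_k|\le2/\sqrt m$ and $\kappa\le1$,

$$\Big|\partial_k\Big[\mathbb EY_0+m\sum_{k'}\varrho(\mu_{k'})\Big]\Big|\le\sqrt m\sum_{l>L}l\,2^l\Big(\frac2{\sqrt m}\Big)^{l-1}\le\nu^2 .$$

The function $Y_0$ is too large on rare action profiles, so we truncate it. We first bound $\|Y_0\|_L=(\mathbb E|Y_0|^L)^{1/L}$, using the averaging device of [13]. The statistic $U_{k,l}$ is the average, over all choices of $l$ disjoint groups of $\lfloor m/l\rfloor$ agents of team $k$, of the product of the $l$ group means.

*Terms with $l\ge4$.* The group means are independent. By Hoeffding's inequality each has $L$-norm at most $CL/\sqrt m$. Hence $\|U_{k,l}\|_L\le(CL/\sqrt m)^l$, and these terms contribute at most

$$Nm\kappa\sum_{l\ge4}\Big(\frac{2CL}{\sqrt m}\Big)^l\le C\kappa L .$$

*Terms with $l=2$.* The sum $m\sum_kU_{k,2}$ is an average of inner products $\langle Z,Z'\rangle$, where $Z,Z'\in\mathbb R^N$ consist of group means multiplied by $\sqrt m$. The entries of $Z$ are independent, and Hoeffding's inequality gives $\mathbb Ee^{cZ_k^2}\le2$. Thus $\mathbb Ee^{c|Z|^2}\le2^N$. Since $y^L\le(L/c)^Le^{cy}$ for $y\ge0$, we get

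$$\|\langle Z,Z'\rangle\|_L\le\big\||Z|^2\big\|_L\le2L/c .$$

Altogether $\|Y_0\|_L\le C'\kappa L$ on $[-2,2]^N$, for an absolute constant $C'$. Let $Y$ be $Y_0$ clipped to $[-3C'\kappa L,\,3C'\kappa L]$. By Markov's inequality, $\Pr(Y\ne Y_0)\le3^{-L}$.

For any function $f$ of the actions, $\partial_k\mathbb Ef=\mathbb E[fS_k]$, where $S_k=m^{-1/2}\sum_{i\in\text{team }k}(a_i-\mu_k)$ satisfies $\mathbb ES_k^2\le R$. Hölder's inequality gives

$$|\partial_k\mathbb E(Y-Y_0)|\le\sqrt R\,\|Y_0\|_4\,3^{-L/4}\le\nu^2 .$$

The total error is at most $2\nu^2\le\delta\nu/2$. ∎

The game has $NRm+B$ agents. By (7) and $\nu\le g$, its range is at most $C\big(g+E+\kappa\log(1/\nu)\big)$, and the last term is absent when $Y=0$. These are the size bounds claimed in Lemma 2.

### B.3 The clock

In this subsection $\xi$ denotes the $2d+2$ gear coordinates, $P$ is regarded as a function of $\xi$, and $\|\cdot\|$ is the Euclidean norm. By the coefficient bound and the bounds on $h$, the derivatives of $P$ up to order three have operator norm at most $C$ on $[-2,2]^{2d+2}$.

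Let $\Gamma(s)\in[-1,1]^{2d+2}$ be the point at which $z_j=\exp(\mathrm i\,2^{j-d}s)$ for every $j$. The coordinates of gear $j$ have first and second derivatives $O(2^{j-d})$ in $s$. Hence

$$\Gamma(0)=0,\qquad\|\Gamma'\|_1\le C,\qquad\|\Gamma''\|\le C,\qquad\|\Gamma'\|\ge\tfrac14,$$

where the last bound comes from gear $d$ and $h'\le1$.

Near $\Gamma(s)$ write $z_j=(1+v_j)e^{\mathrm i\varphi_j}$, choosing the branch with $\varphi_j=2^{j-d}s$ at $\Gamma(s)$. Note that $\langle\nabla\varphi_d,\Gamma'\rangle=1$.

**Lemma 11.** *At $\Gamma(s)$,*

$$\nabla P=2^{-d}\cos(2^{-d}s)\,\nabla\varphi_d,\qquad\nabla^2P=-H(s)+O(2^{-d}).$$

*Here $H(s)$ is symmetric, $\|H(s)\|\le C$, $H(s)\Gamma'(s)=0$, and $H(s)\succeq cd^{-2}I$ on $\Gamma'(s)^\perp$.*

*Proof.* Put $u_0=0$ and $u_j=\varphi_j-2\varphi_{j-1}$ for $j\ge1$. Also put $U=\sum_j2^{-j}u_j$ and $a=2^{-d}\varphi_d$, so that $\varphi_0=a-U$. The variables $(\varphi_d,u_1,\dots,u_d,v_0,\dots,v_d)$ are local coordinates in which the curve is $\{u=v=0\}$.

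Expand the first line of (4) to second order in $(u,v)$. The linear terms $\mp U\cos a$ cancel, which leaves

$$\sin a+\tfrac12(U^2-3v_0^2)\sin a+\cos a\sum_{j=1}^d2^{-j}u_j(v_0+v_j+2v_{j-1}).$$

Since $U^2\le\sum_j2^{-j}u_j^2$, the quadratic part has absolute value at most $\frac52\sum_j2^{-j}(u_j^2+v_j^2)$.

To second order, the penalties in (4) are

$$(|z_j|^2-1)^2=4v_j^2,\qquad|z_j-z_{j-1}^2|^2=u_j^2+(v_j-2v_{j-1})^2 .$$

We have $\frac522^{-j}\le6(j+1)^{-2}$ for all $j\ge0$. Therefore $P=\sin(2^{-d}\varphi_d)-V$, where $V$ and $\nabla V$ vanish on the curve and the quadratic part of $V$ is at least

$$\sum_j(j+1)^{-2}(u_j^2+v_j^2).$$

Take $H=\nabla^2V$. The first two derivatives of $\varphi_d$ are bounded on the curve, so all claims except the lower bound on $H$ follow.

For the lower bound, let $(\dot\varphi,\dot v)$ be the image of a vector $\dot\xi$ under the Jacobian of $\xi\mapsto(\varphi,v)$. This Jacobian is block diagonal, and both it and its inverse are bounded. The identity

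$$\dot\varphi_j=2^{j-d}\dot\varphi_d-\sum_{k>j}2^{j-k}\dot u_k$$

shows that $\dot\varphi$ is within $\|\dot u\|$ of a multiple of $(2^{j-d})_j$. So the squared distance from $\dot\xi$ to the line $\mathbb R\Gamma'$ is at most $C(\|\dot u\|^2+\|\dot v\|^2)\le Cd^2\,\dot\xi^\top H\dot\xi$. ∎

**Lemma 12.** *There are absolute constants $\delta\in(0,\frac18]$ and $c_*>0$ such that the following holds for all large $d$ and all $E\in[1/d,\delta]$. Let $\omega=E2^{-d}$ and $\eta T\le2^d/(32\omega)$. Suppose $\xi^{(0)}=0$ and*

$$\xi^{(t+1)}=\xi^{(t)}+\tfrac\eta2\big(E\nabla P(\xi^{(t)})+e^{(t)}\big),\qquad\|e^{(t)}\|_\infty\le\delta\omega\qquad(t<T).$$

*Then there are phases $0=s_0<\dots<s_T$ with*

$$\|\xi^{(t)}-\Gamma(s_t)\|\le\omega^{3/4},\qquad c_*\eta\omega\le s_{t+1}-s_t\le32\eta\omega .$$

*Proof.* We use induction on $t$, and also maintain that $\Delta_t=\xi^{(t)}-\Gamma(s_t)$ is orthogonal to $\Gamma'(s_t)$. Since $s_t\le2^d$, we have $\cos(2^{-d}s_t)\ge\frac12$. Lemma 11 and Taylor's theorem give

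$$\xi^{(t+1)}-\xi^{(t)}=\frac\eta2\Big(\omega\cos(2^{-d}s_t)\nabla\varphi_d-EH(s_t)\Delta_t+e^{(t)}+O(\omega^{3/2})\Big).\tag{10}$$

*The next phase.* Let $f(s)=\langle\xi^{(t+1)}-\Gamma(s),\Gamma'(s)\rangle$. Choose $\delta$ so that $\delta\|\Gamma'\|_1\le\frac18$. Since $H\Gamma'=0$, equation (10) gives $f(s_t)\in[\eta\omega/8,\ \eta\omega]$. On $[s_t,s_t+32\eta\omega]$,

$$f'(s)=-\|\Gamma'(s)\|^2+O(\omega^{3/4})\in\big[-C,-\tfrac1{32}\big].$$

So $f$ has a zero $s_{t+1}$ with $c_*\eta\omega\le s_{t+1}-s_t\le32\eta\omega$. This choice preserves orthogonality.

*Distance to the curve.* Choose $\delta$ so that also $\delta\|H\|\le1$. By (10),

$$\Delta_{t+1}=\big(I-\tfrac\eta2EH(s_t)\big)\Delta_t+O(\eta\sqrt d\,\omega).$$

Lemma 11 and $E\ge1/d$ then give

$$\|\Delta_{t+1}\|\le(1-c\eta d^{-3})\,\omega^{3/4}+C\eta\sqrt d\,\omega\le\omega^{3/4},$$

because $\omega^{1/4}\le2^{-d/4}$ and $d$ is large. ∎

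### B.4 The gate and the followers

Fix $T$ with $\eta T\le c_0E/\nu^2$, and assume

$$|e_k^{(t)}|\le\delta\nu\qquad\text{for all }k\text{ and all }t<T.\tag{11}$$

We describe the trajectory for $t\le T$, and then show that (11) also holds at $t=T$.

**The clock.** If $c_0\le1/(128\Lambda^2)$, then $\eta T\le E/(32\omega^2)=2^d/(32\omega)$, so Lemma 12 applies. It gives $|z_d-e^{\mathrm is_t}|\le4\omega^{3/4}\le1/F$. Define $\chi_b(t)=1-\operatorname{Re}(e^{\mathrm is_t}\bar w_b)\ge0$. Then

$$\big|G_b^{(t)}-16+F\chi_b(t)\big|\le1.\tag{12}$$

Between times $t'$ and $t$, the phase advances by at least $c_*\eta\omega(t-t')$. It therefore completes at least $c_*\eta\omega(t-t')/7-2$ half-turns on which $\chi_b\ge1$. Each such half-turn contains at least $1/(32\eta\omega)$ of the phases $s_{t'},\dots,s_{t-1}$. Thus

$$\sum_{u=t'}^{t-1}\chi_b(u)\ge\frac{c_*}{224}(t-t')-\frac1{16\eta\omega}.\tag{13}$$

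Now fix

$$F=39\cdot144\cdot224/c_*,\qquad\Lambda=1152F.$$

Fix $B$ so large that every unit complex number $w$ satisfies $F\big(1-\operatorname{Re}(w\bar w_b)\big)\le1$ for some $b$.

**The gate.** Write $\zeta=\xi_{\rm gate}$, so that $\ell=4h(\zeta)$. By (8),

$$\zeta^{(t+1)}=\zeta^{(t)}+\tfrac\eta2\big(4\nu(1-\ell_t)h'(\zeta^{(t)})+e^{(t)}_{\rm gate}\big).$$

For $0\le\ell\le2$ we have $0\le\zeta<1$ and $\frac14\le h'\le1$. In this range:

- $\ell$ changes by at most $9\eta\nu$ per step;
- if $\ell\le\frac34$, then $\zeta$ increases by at least $\eta\nu/16$;
- if $\ell\ge\frac54$, then $\zeta$ decreases.

So $\ell_t$ increases until it reaches $\frac34$, and afterwards it stays in $[\frac12,\frac32]$. In particular,

$$0\le\ell_t\le\min\{9\nu\eta t,\tfrac32\},\qquad\ell_t\ge\tfrac12\ \text{ if }\ \eta t\ge16/\nu .\tag{14}$$

Let $t_1$ be the first time at which $\ell_t\ge\frac18$, with $t_1=\infty$ if there is no such time up to $T$. Then $\eta t_1\ge1/(72\nu)$, and $\ell_t\ge\frac18$ for $t\ge t_1$.

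**The followers.** Fix $b$, and write $x_t$ and $q_t$ for this follower. By (12) and (14), $q_t\le37g\le1$. On $[p,1)$ we have $D\le\sigma(p)\le g$. So Lemma 8(ii) applies.

*Case $t\le t_1$.* For $u<t_1$ we have $\ell_u^2G_b\le17/64$, and hence $q_u+g\le-g/2$. Lemma 8(ii) with $t_0=0$ first gives $x_t\le\max\{1/K,2p\}\le\frac13$. Using this bound in the sum, the same inequality gives

$$\frac1{x_t}\ge\min\Big\{\frac{g\eta t}8,\ \frac1{2p}\Big\}.\tag{15}$$

If $t_1\le T$, it follows that $1/x_{t_1}\ge1/(576p)$.

*Case $t\ge t_1$.* We show by induction that

$$x_t\le1152\,p\le\tfrac13 .\tag{16}$$

For $t_1\le u<t$, the induction hypothesis gives $(1-x_u)^2\ell_u^2\in[\frac1{144},\frac94]$. By (12),

$$(1-x_u)^2(q_u+g)\le g\Big(39-\frac F{144}\chi_b(u)\Big).$$

By (13) and the choice of $F$, for every $t'\in[t_1,t]$,

$$\eta'\sum_{u=t'}^{t-1}(1-x_u)^2(q_u+g)\le\frac{gF}\omega\le\frac F{\Lambda p}=\frac1{1152p}.$$

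Lemma 8(ii) with $t_0=t_1$ now gives $\frac1{x_t}\ge\frac1{576p}-\frac1{1152p}$, which is (16).

**Closing the induction.** Equations (14)–(16) imply $g\,x_t\ell_t\le1728\,\nu$ for all $t\le T$. By (5), every partial derivative of $q_b$ has absolute value at most $CFg\ell$. So at time $T$ the second term of (9) has absolute value at most $CBF\nu/R$. Choose $R$ so that this is at most $\delta\nu/2$.

All team coordinates lie in $[-2,2]$, so Lemma 10 bounds the first term of (9) by $\delta\nu/2$. Thus (11) holds at $t=T$. By induction, all the estimates above hold whenever $\eta t\le c_0E/\nu^2$.

**The NE-gap.** Let $16/\nu\le\eta t\le c_0E/\nu^2$. By the choice of $B$ and (12), some follower has $G_b\ge14$. By (14), it has $q_b\ge g(-2+\frac{14}4)=\frac32g$. Switching to action $1$ gains it $(1-x_b)q_b\ge g$. This proves Lemma 2. ∎

## Appendix C. Proofs for general regularization

### C.1 Joining time windows

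The *sum* of several games has the disjoint union of their agents and the sum of their rewards. Under (1) the summands evolve independently, and the NE-gap of the sum is the largest of their NE-gaps. Put

$$\nu_1=\frac{36C_0\,\epsilon}K,\qquad g_{\min}=\frac{36C_0\,\epsilon}{c_0}.$$

**Lemma 13.** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let Assumption 1 hold. Let $1>\nu_1\ge\dots\ge\nu_J$ satisfy $\nu_{j+1}\ge\nu_j^{3/2}$, and let $g_j\ge g_{\min}$ satisfy $\sigma(\nu_j/g_j)\le g_j$. Suppose*

$$\sum_{j=1}^J\Big(g_j+\frac1{\log(1/\nu_j)}+\kappa\log\frac1{\nu_j}\Big)\le c_1.\tag{17}$$

*Put $T_1=c_2/(\eta\nu_J^2)$. Then some normalized game with at most $1+C_0\sum_j\log^5(1/\nu_j)$ agents has NE-gap above $\epsilon$ for all $t\le T_1$, and at least $g_J$ for $T_1/2\le t\le T_1$.*

*Proof.* Take $c_1\le\min\{c_0,1/(5C_0)\}$ small, and let $c_2=c_0c_1$. For each $j$, apply Lemma 2 to $(g_j,\nu_j)$. Use $E_j=1/\log(1/\nu_j)$ for $j<J$, and $E_J=c_1$. Its hypotheses follow from (17) and $\nu_j\le\nu_1\le c_0g_{\min}$.

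Form the sum of these games and the game of Lemma 9. Its range is at most $3\epsilon+2C_0c_1\le1$.

The game of Lemma 9 covers $\eta t\le K/(36\epsilon)=C_0/\nu_1$. Game $j$ covers $C_0/\nu_j\le\eta t\le c_0E_j/\nu_j^2$. By (17), $\nu_j\le e^{-1/c_1}$. For small $c_1$ this gives

$$\frac{C_0}{\nu_{j+1}}\le\frac{C_0}{\nu_j^{3/2}}\le\frac{c_0E_j}{\nu_j^2}\quad(j<J),\qquad\frac{C_0}{\nu_J}\le\frac{c_2}{2\nu_J^2}.$$

So consecutive windows overlap, and the last one contains all iterates in $[T_1/2,T_1]$. ∎

### C.2 Proof of Theorem 3

Let $g=c_1/3$ and $p=\nu_1/g$. For small $\epsilon$ we have $g\ge g_{\min}$ and $p\le1/(2K)$.

If $\sigma(p)>g$, Lemma 1 gives a game whose NE-gap is always at least $Kpg/3=12C_0\epsilon>\epsilon$. Both claims follow.

If $\sigma(p)\le g$, apply Lemma 13 with $J=1$. Condition (17) holds because $\epsilon$ and $\kappa\log(K/\epsilon)$ are small. Since $T_1\ge cK^2/(\eta\epsilon^2)$, the first claim follows.

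For the second claim, if $T\le T_1+1$, every term of the average exceeds $\epsilon$. For larger $T$, at least $T_1/4$ terms are at least $g$. So the average exceeds $\epsilon$ whenever $T<gT_1/(4\epsilon)$. ∎

### C.3 Proof of Proposition 4

Assume $r\in[0,1]$. For a direction $v$, let $X=\sum_i\big(v_{i,a_i}-\mathbb Ev_{i,a_i}\big)$. Then

$$v^\top\nabla^2\Phi\,v=\mathbb E[rX^2]-\mathbb E[r]\,\mathbb E[X^2].$$

Both terms lie in $[0,\mathbb EX^2]$, and $\mathbb EX^2=\sum_i\operatorname{Var}_{\pi_i}(v_i)\le\|v\|^2/2$. The second derivative of the barrier in direction $v$ is $-\lambda\sum_i|\mathcal A_i|\operatorname{Var}_{\pi_i}(v_i)$. Hence the regularized potential $\tilde\Phi$ is $1$-smooth, and each step increases it by at least $\frac\eta2\|\nabla\tilde\Phi\|^2$.

The barrier is largest at $\theta=0$, so the total increase of $\tilde\Phi$ is at most $1$. Therefore at most $2/(\eta\lambda^2)=8K^2/(\eta\epsilon^2)$ iterates have $\|\nabla\tilde\Phi\|>\lambda$.

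Let $\bar A_i(a)$ be the advantage of action $a$ for agent $i$. At every other iterate,

$$\frac{\partial\tilde\Phi}{\partial\theta_{i,a}}=\pi_i(a)\big(\bar A_i(a)-\lambda|\mathcal A_i|\big)+\lambda\le\lambda .$$

So $\bar A_i(a)\le\lambda K=\epsilon/2$ for all $i$ and $a$, and the NE-gap is at most $\epsilon/2$. The NE-gap never exceeds $1$, which gives the bound on the average. ∎

### C.4 Proof of Theorem 5

By hypothesis, the algorithm reaches an $\epsilon$-NE in each game of Lemma 1. Hence

$$Kp\,\min\{\sigma(p),1\}\le3\epsilon\qquad\text{for all }0<p\le\frac1{2K}.\tag{18}$$

Fix $p$ in the stated range. If $C$ is large, (18) gives $\sigma(p)\le3\epsilon/(Kp)\le c_1/9$. This proves the upper bound.

Put $g=\max\{\sigma(p),g_{\min}\}\le c_1/9$ and $\nu=gp$. We claim that

$$\nu\ge\frac{\sqrt{c_2}\,\epsilon}{\sqrt A\,K}.\tag{19}$$

This is clear if $\nu\ge\nu_1$. Otherwise, for small $\epsilon$ we have $\nu\ge\epsilon^2/K\ge(\epsilon/K)^2\ge\nu_1^{9/4}$. So Lemma 13 applies to the three values

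$$\nu_1,\qquad\max\{\nu,\nu_1^{3/2}\},\qquad\nu,$$

with all $g_j=g$. Indeed $\sigma(\nu_j/g)\le\sigma(p)\le g$, and each of the three sums in (17) is at most $c_1/3$. The hypothesis of the theorem then forces $c_2/\nu^2\le AK^2/\epsilon^2$, which is (19).

If $c$ is small, $p\le c/(\sqrt AK)$ makes $g_{\min}p$ smaller than the right side of (19). So $g=\sigma(p)$, and (19) gives the required lower bound. ∎

### C.5 Proof of Corollary 6

If (18) fails, a game of Lemma 1 has no $\epsilon$-NE among its iterates. So assume (18).

**(a)** Put $\beta=1+|\alpha|/(1-\alpha)$, and fix $J=J(\alpha)$ with $(3/2)^{J-1}\ge2\beta$. The binomial series shows that we may take $\kappa=C_\alpha\tau$. Wherever the power formula holds, $\sigma(p)\le\tau p^{\alpha-1}$. If in addition $p\le\frac18$, then $\sigma(p)\ge c_\alpha\tau p^{\alpha-1}$.

- If $\alpha>0$, then (18) at $p=1/(2K)$ gives $\tau\le C_\alpha\epsilon K^{\alpha-1}$. Take $g=c_1/(3J)$. Here $\beta(1-\alpha)=1$.
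- If $\alpha<0$, then (18) at $p=6\epsilon/K$ gives $\tau\le C_\alpha(\epsilon/K)^{1-\alpha}$. Take $g=g_{\min}$. Here $(2-\beta)(1-\alpha)=1$.

In both cases let $\nu=C'_\alpha\epsilon^\beta/K$ with $C'_\alpha$ large. When $\alpha<0$ we have $\nu/g\ge\epsilon/K$, so the power formula is valid at $\nu/g$. Substituting the bounds on $\tau$ gives

$$\sigma(\nu/g)\le\tau(\nu/g)^{\alpha-1}\le g .$$

For small $\epsilon$ we have $\nu_1^{2\beta}\le\nu\le\nu_1$. Apply Lemma 13 with $g_j=g$ and $\nu_j=\max\{\nu,\nu_1^{(3/2)^{j-1}}\}$, so that $\nu_J=\nu$. Condition (17) holds for $\epsilon\le c_\alpha$, because $\kappa\log(K/\epsilon)\to0$ as $\epsilon\to0$, uniformly in $K$. The resulting bound $c_2/(\eta\nu^2)$ is the one claimed.

**(b)** Here $\sigma(p)=\tau\log\frac1{2p}$ and $\kappa=\tau$. By (18) at $p=1/(2K)$,

$$\tau\le\frac{6\epsilon}{\log K}\le\bar\tau:=\frac{g_{\min}}{\log K}.$$

Let $\nu_j=\nu_1^{(3/2)^{j-1}}$ and $g_j=\bar\tau\log(1/\nu_j)$. For small $\epsilon$,

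$$g_{\min}\le g_1\le g_{\min}\big(1+\log(1/\epsilon)\big)\le c_1/9 .$$

Let $J$ be the last index with $g_J\le c_1/9$. For $j\le J$ we have $\sigma(\nu_j/g_j)\le\tau\log(1/\nu_j)\le g_j$. The three sums in (17) are geometric, and each is at most $c_1/3$. So Lemma 13 applies.

By the choice of $J$, $\log(1/\nu_J)$ lies between two constant multiples of $\epsilon^{-1}\log K$. This gives both the number of agents and the iteration bound. ∎

## Appendix D. Proof of Theorem 7

Put $\bar\epsilon=(1-\gamma)\epsilon$ and $\bar\eta=\eta/(1-\gamma)\le1$. Use one *main* state of initial probability $\frac12$ and $M/2$ *side* states of initial probability $1/M$ each. All states are absorbing. Then $d_\theta=\rho$ for every policy, so the exploration constant is $M$.

At state $s$, update (2) is the one-shot update (1) with step size $\bar\eta\rho(s)$ and barrier weight $(1-\gamma)\lambda/\rho(s)$. The product of these two numbers is $\eta\lambda\le\frac14$, so Assumption 1 holds at every state. The NE-gap of an agent is the $\rho$-average of its one-shot NE-gaps, divided by $1-\gamma$. In all side states we use the same one-agent game, played by the same agent.

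**Case 1: $\lambda>9\epsilon/(KM)$.** The barrier weight $\lambda'$ at a side state exceeds $9\bar\epsilon/K$. There,

$$\sigma\big(\tfrac1{2K}\big)=\lambda'(2K-2)>12\bar\epsilon .$$

Put the game of Lemma 1 with $p=1/(2K)$ in the side states, and a constant reward in the main state. The one-shot NE-gap at a side state always exceeds $2\bar\epsilon$. So the NE-gap of the Markov game always exceeds $\epsilon$.

**Case 2: $\lambda\le9\epsilon/(KM)$.** Put the game of Lemma 9 with accuracy $2\bar\epsilon$ in the side states. It keeps the NE-gap of the Markov game above $\epsilon$ while

$$\bar\eta t\le\frac{KM}{72\bar\epsilon}.\tag{20}$$

The barrier weight at the main state is at most $18\bar\epsilon/(KM)$. Set

$$\nu=\max\Big\{\frac{18}{c_0},\,144C_0\Big\}\frac{\bar\epsilon}{KM},\qquad g=E=c_1 .$$

That weight is then at most $c_0\nu$, which also gives $\sigma(\nu/g)\le g$. For small $\bar\epsilon$, the log-barrier case of Lemma 2 provides a normalized game with at most $C_0\log(1/\nu)$ agents. Put it in the main state. It keeps the NE-gap of the Markov game at least $c_1/(2(1-\gamma))>\epsilon$ while

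$$\frac{2C_0}\nu\le\bar\eta t\le\frac{2c_2}{\nu^2}.$$

By the choice of $\nu$, this window starts no later than (20) ends. Hence the NE-gap exceeds $\epsilon$ for all $t\le T_1$, where

$$T_1=\frac{2c_2}{\bar\eta\nu^2}\ge\frac{cK^2M^2}{(1-\gamma)\eta\epsilon^2}.$$

On $[T_1/2,T_1]$ the NE-gap is at least $c_1/(2(1-\gamma))$. As in Appendix C.2, the average therefore exceeds $\epsilon$ for all $T<c_1T_1/(8(1-\gamma)\epsilon)$.

In both cases, shift each state's reward into $[0,1]$, and add two-action agents that do not affect the reward until there are $n$ agents. ∎
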